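# Generalization Error Bounds from Unlabeled Data Without a Complexity Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In realizable semi-supervised learning, Kääriäinen bounded the error of the empirical center of the version space by the empirical radius plus a Rademacher penalty. The penalty grows with the hypothesis class and need not vanish as the number $m$ of unlabeled examples increases. We construct a deterministic classifier whose error, with probability $1-\delta$, exceeds the empirical radius by only $O((\ln(2/\delta)/m)^{1/3})$. The constant is absolute: it depends on neither the class, the distribution, nor the number of labels.

We also show that the cube root is optimal in both $m$ and $\delta$, even for finite binary classes and a known distribution. More precisely, once the Rademacher penalty is above the level of ordinary sampling error, the best possible penalty has the order of the smaller of the two.

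## 1 Introduction

We consider semi-supervised learning in the *realizable case*. The learner knows a class $F$ of classifiers from $\mathcal X$ to a finite set $\mathcal Y$, and $F$ contains the target $f_0$. It receives some examples labeled by $f_0$ and, independently, $m$ unlabeled examples drawn i.i.d. from an unknown distribution $P$. It must return a classifier $f$ and an observable upper bound for $\epsilon(f)=P(f(X)\ne f_0(X))$.

The labeled examples determine the *version space* $F_0$, the set of members of $F$ consistent with them. The unlabeled examples give it a geometry. Let $\hat d(f,g)$ be the fraction of them on which $f$ and $g$ differ, and define the *empirical radius*

$$\hat r_0=\min_{f\in F_0}\max_{g\in F_0}\hat d(f,g).$$

Kääriäinen [1, Theorem 3] proved that for every labeled sample, with probability at least $1-\delta$, a minimizer $f$ satisfies

$$\epsilon(f)\le \hat r_0+R_m+\frac3{\sqrt2}\sqrt{\frac{\ln(2/\delta)}m}. \tag{1}$$

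Here the *Rademacher penalty* is

$$R_m=\sup_{g,g'\in F_0}\Big|\frac1m\sum_{j=1}^m\sigma_j\big(1-2\cdot\mathbb 1[g(X_j)\ne g'(X_j)]\big)\Big|,$$

where the $X_j$ are the unlabeled examples and the $\sigma_j$ are independent random signs.

The value of (1) lies in the coefficient one in front of the radius. By Hoeffding's inequality, any consistent classifier chosen without the unlabeled data already has error at most $2\hat r_0+\sqrt{\ln(1/\delta)/(2m)}$. For a rich class, $R_m$ can consume the entire gain, and Kääriäinen suggests that uniform convergence of $\hat d$ is needed to secure it [1, Section 3.3].

We show that it is not needed. Our main result, Theorem 2, keeps the coefficient one and replaces both remaining terms of (1) by $C(\ln(2/\delta)/m)^{1/3}$. Thus $O(\tau^{-3}\ln(2/\delta))$ unlabeled examples bring the error within $\tau$ of the empirical radius for every class, including classes of infinite VC dimension. Theorem 3 gives a matching lower bound.

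We know of no earlier version of (1) that is free of a complexity term; see [2] for a survey. Later work has studied how many labels can be saved by knowing $P$ [3, 4], minimax prediction on a given unlabeled sample [5], and the transfer of error bounds between classifiers by disagreement [6]. Dughmi and Pour [7] pool the test point with the unlabeled data to compete with certifiable error rates for arbitrary binary classes. Their guarantees concern expected error.

Our proof builds on two lines of work. The first treats the test point symmetrically with the sample [8] and obtains high confidence by averaging over sample sizes, using a forward and a reverse martingale [9, 10]. The general conversion of Aden-Ali et al. [9] loses a constant factor, which we cannot afford. A shorter averaging window avoids this loss, but it produces a randomized classifier, and voting may double its error.

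The second line concerns derandomization, where the obstacle is the atoms of $P$ [11, 12]. From Noarov and Roth [12] we take the strategy of limiting the randomization on atoms and then fixing one random seed per cell of a sample-based partition. The new step is a way of limiting the randomization when the target is known only to lie in $F_0$. We compute a center from a suitably thinned sample, and prove that its overfitting can be repaired by a small randomized correction.

## 2 Randomized Classifiers

Throughout, the labeled sample and $f_0\in F_0$ are fixed. Probabilities refer to the unlabeled sample and the learner's coins.

A *randomized classifier* $q$ assigns to each $x$ a distribution $q(x)$ on $\mathcal Y$. For a distribution $p$ and a label $y$, write $\ell(p,y)=1-p(\{y\})$, and let $\epsilon(q)=\int\ell(q(x),f_0(x))\,dP$. Allowing more centers gives two further radii,

$$\hat r=\min_{f:\mathcal X\to\mathcal Y}\max_{g\in F_0}\hat d(f,g),\qquad \hat\rho=\min_q\max_{g\in F_0}\frac1m\sum_{j=1}^m\ell(q(X_j),g(X_j)),$$

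with $\hat\rho\le\hat r\le\hat r_0$.

For a finite multiset $V$, we write $V(x)$ for the multiplicity of $x$ and $|V|$ for the size. The multiset $V+x$ has one more copy of $x$. Sums $\sum_x$ run over distinct points, and $t^\pm=\max\{\pm t,0\}$.

We take $\mathcal X$ to be a standard Borel space, identified with a Borel subset of $\mathbb R$. We assume that the classifiers are measurable and that the set of label patterns of $F_0$ on $(x_1,\dots,x_k)$ depends measurably on these points, as it does whenever $F$ is countable. Each optimization below is either finite or a convex problem on a product of simplices. We list distinct points in increasing order and choose the lexicographically first minimizer or the minimizer of least norm, respectively. These choices are measurable and depend on samples only as multisets.

For randomized classifiers, the penalty can be removed by a direct adaptation of [9]. Let $p^V$ be a randomized center for the multiset $V$, that is, a minimizer of $\max_{g\in F_0}\sum_xV(x)\ell(p(x),g(x))$. Let $V_t$ be the multiset of the first $t$ unlabeled examples, and put $q_t(x)=p^{V_{t-1}+x}(x)$. The center is thus recomputed for each test point.

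**Theorem 1.** *Fix $\gamma>0$, let $k=\lceil\gamma m/(1+\gamma)\rceil$, and let $q$ be the average of $q_{m-k+1},\dots,q_m$. With probability at least $1-\delta$,*

$$\epsilon(q)\le(1+\gamma)^2\Big(\hat\rho+\frac{2\ln(2/\delta)}{\gamma^2m}\Big).$$

*Proof.* For $t>m-k$, let $\ell_t=\ell(p^{V_t}(X_t),f_0(X_t))$. Given $X_1,\dots,X_{t-1}$, its mean is $\epsilon(q_t)$. Given $V_t$ and $X_{t+1},\dots,X_m$, the point $X_t$ is uniform in $V_t$, so the mean of $\ell_t$ is at most $m\hat\rho/t\le(1+\gamma)\hat\rho$.

For $Z\in[0,1]$ and real $\lambda$ we have $\mathbb Ee^{\lambda Z}\le\exp((e^\lambda-1)\mathbb EZ)$. Apply this conditionally with $\lambda=-\ln(1+\gamma)$ in increasing order of $t$, and with $\lambda=\ln(1+\gamma)$ in decreasing order. By Markov's inequality, with probability at least $1-\delta$,

$$\frac{\gamma k}{1+\gamma}\epsilon(q)-\ln\frac2\delta\le\ln(1+\gamma)\sum_t\ell_t\le\gamma k(1+\gamma)\hat\rho+\ln\frac2\delta .$$

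Rearranging gives the claim. □

The choice $\gamma=(\ln(2/\delta)/m)^{1/3}$ gives a cube-root penalty. This does not yet improve (1), which concerns a deterministic classifier. Fixing the random predictions of $q$ on $K$ equally heavy atoms can change its error by order $K^{-1/2}$, however large $m$ is.

## 3 The Deterministic Case

In this section we state the main bound and prove it in four steps.

### 3.1 General Bound

**Theorem 2.** *There is an absolute constant $C$ with the following property. Given $F_0$, $\delta\in(0,1)$ and $m$ unlabeled examples, the learner described below returns a deterministic classifier $\hat f$ such that, for every $P$ and every $f_0\in F_0$, with probability at least $1-\delta$,*

$$\epsilon(\hat f)\le\hat r+C\Big(\frac{\ln(2/\delta)}m\Big)^{1/3}.$$

The learner tosses coins during training only. Its bound and (1) are both observable, so we may run both methods at level $\delta/2$ and keep the classifier with the smaller bound.

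**Corollary 1.** *There is a learner returning a deterministic classifier $f$ such that, with probability at least $1-\delta$,*

$$\epsilon(f)\le\hat r_0+\min\Big\{R_m+\frac3{\sqrt2}\sqrt{\frac{\ln(4/\delta)}m},\ C\Big(\frac{\ln(4/\delta)}m\Big)^{1/3}\Big\}.$$

The learner of Theorem 2 withholds some examples and computes a deterministic center, the *anchor*, from the rest. It uses the withheld examples to correct the anchor. Frequent points are withheld at a higher rate, which ensures that the correction seldom changes their labels. The corrected classifier can then be rounded at little cost.

The parameters are

$$L=\ln(11/\delta),\quad\eta=(L/m)^{1/3},\quad\kappa=\eta^2,\quad s=\lceil\eta m\rceil,\quad M=(1-3\eta)m .$$

We may assume $\eta\le1/6$, since otherwise the theorem is trivial. We will often use $L/\kappa=\eta m$ and $L\le s\le2\eta m$, together with $e^t\le1+t+t^2$ for $|t|\le1$.

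### 3.2 Splitting the Unlabeled Sample

Draw independent Poisson numbers with means $s$ and $M$. Take consecutive blocks of these sizes from the unlabeled sample, and call them the *pilot sample* $S$ and the *main sample*. If the examples run out, the learner returns an arbitrary classifier.

For the analysis, extend the unlabeled sample to an infinite i.i.d. sequence. The two blocks are then independent Poisson processes with intensities $sP$ and $MP$. Since $s+M\le(1-\eta)m$, Chernoff bounds give

$$\mathbb P(\text{the examples run out})\le e^{-\eta^2m/4}\le e^{-L},\qquad\mathbb P(|S|>3s)\le e^{-s}\le e^{-L}. \tag{2}$$

Until Section 3.5 we condition on a pilot sample with $|S|\le3s\le6\eta m$. Define

$$\alpha(x)=\min\{1/2,\ \eta(1+S(x))\}.$$

Withhold each example $x$ of the main sample independently with probability $\alpha(x)$, and let $U$ be the multiset of the others. Give each withheld example an independent uniform *time* in $[0,1]$, and let $W_b$ be the multiset of those with time at most $b$. Then $U$ is a Poisson process with intensity $M(1-\alpha)\,dP$. The withheld examples with their times form an independent Poisson process with intensity $M\alpha\,dP\,db$.

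For $b\in[1/2,1]$, put

$$u(x)=\frac{U(x)}{1-\alpha(x)},\quad w_b(x)=\frac{W_b(x)}{b\alpha(x)},\quad\Delta_b=w_b-u,\quad D_b=\sum_x\alpha(x)|\Delta_b(x)|.$$

The anchor $a=a_U$ is a labeling of the points of $U$ that minimizes $\max_{g\in F_0}\sum_xu(x)\mathbb 1[a(x)\ne g(x)]$. It takes a fixed label elsewhere.

We have $u=U+W_1-\alpha\Delta_1$. If the examples do not run out, $U+W_1$ is part of the unlabeled sample. Comparing $a$ with a classifier that attains $\hat r$ then gives

$$\sum_xu(x)\mathbb 1[a(x)\ne f_0(x)]\le m\hat r+D_1. \tag{3}$$

The quantity $D_b$ will also control how often the correction departs from the anchor.

**Lemma 1.** *For every $b\in[1/2,1]$, we have $\mathbb Ee^{\kappa D_b}\le e^{15L}$.*

*Proof.* Outside the pilot sample, $\alpha=\eta$. These points contribute at most $2N_1+2\eta N_2$ to $D_b$, where $N_1$ and $N_2$ count the examples of $W_b$ and $U$ lying there. They are independent Poisson variables with means at most $\eta m$ and $m$. The exponential moment of this contribution is therefore at most $\exp(8\kappa\eta m)=e^{8L}$.

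At a pilot point $x$, consider

$$Y_x=\alpha(x)\Delta_b(x)=\frac{W_b(x)}b-\frac{\alpha(x)U(x)}{1-\alpha(x)}.$$

It has mean zero and variance $v_x\le3\alpha(x)mP(\{x\})$. It is a combination of independent Poisson variables with coefficients of absolute value at most $2$, so $\mathbb Ee^{\pm\kappa Y_x}\le e^{\kappa^2v_x}$. Since $e^{|t|}\le|t|+e^t+e^{-t}-1$,

$$\mathbb Ee^{\kappa|Y_x|}\le\kappa\sqrt{v_x}+2e^{\kappa^2v_x}-1\le\exp(\kappa\sqrt{v_x}+2\kappa^2v_x).$$

At pilot points, $\alpha(x)\le2\eta S(x)$. The Cauchy–Schwarz inequality gives $\sum_x\sqrt{v_x}\le\sqrt{6\eta m|S|}\le6\eta m$. Also $2\kappa^2\sum_xv_x\le3\eta^4m\le L$. The $Y_x$ are independent of each other and of $N_1,N_2$, so the total exponent is at most $8L+6L+L$. □

### 3.3 Correcting the Anchor

The anchor performs well under the weights $u$, and we want to transfer this performance to the weights $w_b$. At each point we keep the anchor's label on the common weight $\min\{u,w_b\}$ and choose a label distribution for the surplus $\Delta_b^+$. The next lemma shows that the errors added on the surplus can be offset by those removed with the deficit $\Delta_b^-$. It holds however the anchor was chosen and however large $F_0$ is.

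**Lemma 2.** *Fix $b\in[1/2,1]$ and a finite multiset $Z$. Split it as $Z=U+W$ by placing each element $z$ in $W$ independently with probability $b\alpha(z)/(b\alpha(z)+1-\alpha(z))$. Put $\Delta=W/(b\alpha)-U/(1-\alpha)$. There is a rule assigning to each split a family $(p_x)_{x\in Z}$ of label distributions such that, for every $g\in F_0$, the variable*

$$G(g)=\sum_x\Big(\Delta^+(x)\,\ell(p_x,g(x))-\Delta^-(x)\,\mathbb 1[a_U(x)\ne g(x)]\Big)$$

*satisfies $\mathbb Ee^{\kappa G(g)}\le\exp(8\eta^3|Z|)$.*

*Proof.* List the elements of $Z$, with multiplicity, as $z_1,\dots,z_{|Z|}$. Let $\xi_i=1/(b\alpha(z_i))$ if the $i$th element is placed in $W$, and $\xi_i=-1/(1-\alpha(z_i))$ otherwise. These variables are independent and centered, with

$$|\xi_i|\le\frac2\eta,\qquad\mathbb E\xi_i^2=\frac1{b\alpha(z_i)(1-\alpha(z_i))}\le\frac4\eta,\qquad\Delta(x)=\sum_{i:z_i=x}\xi_i .$$

Let $v=\kappa^2\sum_i\mathbb E\xi_i^2\le4\eta^3|Z|$.

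Choose the rule that minimizes $\max_g\mathbb Ee^{\kappa G(g)}$. There are finitely many splits and finitely many patterns $g|_Z$, and the objective is convex in the rule. By the minimax theorem, it suffices to find, for each distribution $\nu$ on the patterns, a rule with $\mathbb E\,\mathbb E_{g\sim\nu}e^{\kappa G(g)}\le e^{2v}$.

*Eliminating the anchor.* For a distribution $\mu$ on the support of $\nu$, write

$$\mu_x(y)=\mu\{g:g(x)=y\},\qquad\varphi_x(\mu)=1-\max_y\mu_x(y).$$

Fix a split. The Gibbs variational formula and a second use of the minimax theorem give

$$\min_p\ln\mathbb E_{g\sim\nu}e^{\kappa G(g)}=\max_\mu\Big[\kappa\min_p\mathbb E_{g\sim\mu}G(g)-\mathrm{KL}(\mu\|\nu)\Big].$$

Under $\mu$, the best $p_x$ has expected loss $\varphi_x(\mu)$, and the label $a_U(x)$ has expected loss at least $\varphi_x(\mu)$. Hence the right-hand side is at most

$$\Psi(\xi)=\max_\mu\Big[\kappa\sum_i\xi_i\varphi_{z_i}(\mu)-\mathrm{KL}(\mu\|\nu)\Big].$$

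It remains to show that $\mathbb Ee^\Psi\le e^{2v}$.

*Fluctuations of $\Psi$.* The function $\Psi$ is $\kappa$-Lipschitz in each coordinate, and each $\xi_i$ takes two values. The $i$th increment of the Doob martingale of $\Psi$ is therefore $\kappa c_i\xi_i$, where $c_i\in[-1,1]$ depends only on $\xi_1,\dots,\xi_{i-1}$. Since $|\kappa\xi_i|\le1$, we obtain $\mathbb Ee^{\Psi-\mathbb E\Psi}\le e^v$.

*The mean of $\Psi$.* Let $\xi'$ be an independent copy of $\xi$, and put $t_i=\kappa|\xi_i-\xi_i'|$. Below, all the $\sigma$'s are independent random signs. By Jensen's inequality and symmetry,

$$\mathbb E\Psi\le\mathbb E\max_\mu\Big[\sum_i\sigma_it_i\varphi_{z_i}(\mu)-\mathrm{KL}(\mu\|\nu)\Big].$$

We now follow the argument of Maurer's vector contraction inequality [13]. Let $\Lambda(\mu)=\sum_y\sigma_y\mu_x(y)$. Then

$$\varphi_x(\mu)-\varphi_x(\mu')\le\max_y|\mu_x(y)-\mu'_x(y)|\le\mathbb E|\Lambda(\mu)-\Lambda(\mu')|.$$

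For $t\ge0$ and any continuous function $A$, it follows that

$$\begin{aligned}
\mathbb E\max_\mu[\sigma t\varphi_x(\mu)+A(\mu)]
&=\tfrac12\max_{\mu,\mu'}\big[t(\varphi_x(\mu)-\varphi_x(\mu'))+A(\mu)+A(\mu')\big]\\
&\le\tfrac12\mathbb E\max_{\mu,\mu'}\big[t|\Lambda(\mu)-\Lambda(\mu')|+A(\mu)+A(\mu')\big]\\
&=\mathbb E\max_\mu[t\Lambda(\mu)+A(\mu)].
\end{aligned}$$

In the last step, the absolute value can be dropped by exchanging $\mu$ and $\mu'$, and $-\Lambda$ has the same law as $\Lambda$.

Apply this inequality for each $i$ in turn, with fresh signs $\sigma_{i,y}$. The variational formula and Jensen's inequality then give

$$\mathbb E\Psi\le\mathbb E\ln\mathbb E_{g\sim\nu}\exp\Big(\sum_it_i\sigma_{i,g(z_i)}\Big)\le\frac12\sum_i\mathbb Et_i^2=v .$$

Together with the bound on the fluctuations, this proves the lemma. □

The rule of Lemma 2 involves neither $P$ nor $f_0$, so the learner can use it. For the observed $U$ and any finite multiset $W$, let $(p_x)$ be its output on the split $(U,W)$ of $U+W$. With $w=W/(b\alpha)$, define for $x\in W$

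$$q_{b,W}(x)=\frac{\min\{u(x),w(x)\}\,\mathbf e_{a(x)}+(w(x)-u(x))^+\,p_x}{w(x)},$$

where $\mathbf e_y$ is the point mass at $y$. Let $G_b$ be the value of $G(f_0)$ for the split $(U,W_b)$. Since $\min\{u,w_b\}=u-\Delta_b^-$, summing over the points of $W_b$ gives

$$\sum_xw_b(x)\,\ell(q_{b,W_b}(x),f_0(x))=\sum_xu(x)\mathbb 1[a(x)\ne f_0(x)]+G_b, \tag{4}$$

where the sum on the right runs over the points of $U$. Only the surplus can carry a label other than the anchor's, so we also have

$$\sum_xw_b(x)\,\alpha(x)\,\ell(q_{b,W_b}(x),a(x))\le D_b. \tag{5}$$

The Poisson processes $U$ and $W_b$ are independent. Given their sum, the split therefore has exactly the law in Lemma 2. The size of the sum is Poisson with mean at most $m$, so

$$\mathbb Ee^{\kappa G_b}\le\exp\big(m(e^{8\eta^3}-1)\big)\le e^{16L}. \tag{6}$$

### 3.4 Averaging over Time

To predict at a new point, we add it to the withheld examples and average over time:

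$$q(x)=2\int_{1/2}^1q_{b,W_b+x}(x)\,db .$$

The following lemma is a weighted, continuous-time form of the argument from [9] used in Theorem 1.

**Lemma 3.** *Condition on $U$. Let $h(b,W,x)\in[0,1]$ be a measurable function of a time $b$, a finite multiset $W$ and a point $x\in W$. Put*

$$A=M\int_{1/2}^1\!\int h(b,W_b+x,x)\,dP(x)\,db,\qquad A'=\int_{1/2}^1\sum_xw_b(x)h(b,W_b,x)\,db .$$

*With probability at least $1-2e^{-L}$, we have $A\le A'+3\eta m$.*

*Proof.* We use the exponential supermartingale of a marked point process [14, Chapter VIII]. If the process has bounded total rate on a finite time interval, $\Lambda$ is its compensator, and $H$ is bounded and predictable, then

$$\mathbb E\exp\Big(\sum_{\text{points}}H-\int(e^H-1)\,d\Lambda\Big)\le1 .$$

Let $J$ be the sum of $h(b,W_b,x)/\alpha(x)$ over the withheld examples $(x,b)$ with $b>1/2$. Note that $0\le\kappa h/\alpha\le\eta$.

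In forward time the compensator is $M\alpha\,dP\,db$. Take $H=-\kappa h(b,W_{b-}+x,x)/\alpha(x)$. Since $1-e^{-t}\ge(1-\eta)t$ on $[0,\eta]$, we get $\mathbb Ee^{\kappa((1-\eta)A-J)}\le1$.

For reverse time, condition on the list of withheld examples without their times, and let $b$ decrease from $1$ to $1/2$. Each remaining example is deleted at rate $1/b$. The multiset present just before a deletion at time $b$ is $W_b$, so $H=\kappa h(b,W_b,x)/\alpha(x)$ is predictable in this direction. Since $e^t-1\le(1+\eta)t$ on $[0,\eta]$, we get $\mathbb Ee^{\kappa(J-(1+\eta)A')}\le1$.

By Markov's inequality, $(1-\eta)A\le(1+\eta)A'+2\eta m$ with probability at least $1-2e^{-L}$. If $A\le A'$ there is nothing more to prove. Otherwise $A\le A'+2\eta A+2\eta m$, and $A\le m/2$ finishes the proof. □

Let $\theta(x)=\ell(q(x),a(x))$ be the probability that $q$ departs from the anchor at $x$. Put $\bar D=2\int_{1/2}^1D_b\,db$ and $\bar G=2\int_{1/2}^1G_b\,db$. By Lemma 1, (6), and the inequalities of Jensen and Markov, each of

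$$D_1\le16\eta m,\qquad\bar D\le16\eta m,\qquad\bar G\le17\eta m$$

fails with probability at most $e^{-L}$.

Apply Lemma 3 to $h=\ell(q_{b,W}(x),f_0(x))$ and to $h=\alpha(x)\ell(q_{b,W}(x),a(x))$. Together with (3)–(5), this gives

$$M\epsilon(q)\le m\hat r+D_1+\bar G+6\eta m,\qquad M\int\alpha\theta\,dP\le\bar D+6\eta m .$$

Recall that $M=(1-3\eta)m$, $\epsilon(q)\le1$ and $\alpha\theta\le1/2$. Including the two events in (2), we conclude that with probability at least $1-9e^{-L}$ the examples do not run out and

$$\epsilon(q)\le\hat r+42\eta,\qquad\int\alpha\theta\,dP\le24\eta. \tag{7}$$

The second inequality, which Theorem 1 does not provide, makes rounding possible.

### 3.5 Derandomization by Rounding

The pilot sample divides the line into finitely many *cells*: its distinct points and the open intervals that remain when they are removed. The function $\alpha$ is constant on each cell.

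On cells with $\alpha=1/2$, set $\hat f=a$. For every other cell $c$, draw an independent uniform number $\omega_c\in(0,1)$. For $x\in c$, let $\hat f(x)$ be the $\omega_c$-quantile of $q(x)$ in a fixed ordering of $\mathcal Y$. This completes the description of the learner.

We need to know that the pilot sample rarely underestimates the mass of a cell. Let $S(c)$ be the number of pilot examples in $c$. Call $c$ *bad* if $sP(c)>8(1+S(c))$, and put

$$B=\sum_{c\text{ bad}}P(c)\min\{1,\eta sP(c)\}.$$

**Lemma 4.** *There is an absolute constant $C_1$ such that $B\le C_1\eta$ with probability at least $1-e^{-L}$.*

*Proof.* Realize $S$ as the image of a unit-rate Poisson process on $(0,s)$ under the map sending $t$ to the $(t/s)$-quantile of $P$. The preimage of a cell $c$ is an interval of length $k=sP(c)$ containing $S(c)$ points of the process.

Call an open subinterval of $(0,s)$ with integer endpoints and length $j$ *sparse* if it contains at most $j/4$ points. This has probability at most $e^{j/4-j(1-1/e)}\le e^{-j/3}$. The preimage of a bad cell contains a sparse interval of length $j\ge k-2\ge k/2$.

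Let $\psi(j)=j\min\{1,\eta j\}$, and let $T$ be the maximum of $\sum_I\psi(|I|)$ over families of disjoint sparse intervals. Since $\psi$ is increasing and $\psi(2j)\le4\psi(j)$, we have $sB\le4T$.

Put $\lambda_j=e^{\psi(j)/6}-1\le\eta j^2e^{j/6}$. Expanding $\prod_I(1+\lambda_{|I|})$ for a maximizing family gives

$$e^{T/6}\le\sum_{\mathcal I}\prod_{I\in\mathcal I}\lambda_{|I|}\mathbb 1[I\text{ is sparse}],$$

where $\mathcal I$ runs over all families of disjoint intervals with integer endpoints, including the empty family. Disjoint intervals have independent counts, and there are at most $s$ intervals of each length. Hence

$$\mathbb Ee^{T/6}\le\prod_I\big(1+\lambda_{|I|}e^{-|I|/3}\big)\le\exp\Big(\eta s\sum_{j\ge1}j^2e^{-j/6}\Big).$$

Markov's inequality and $L\le\eta s$ give the claim. □

*Proof of Theorem 2.* Condition on everything except the numbers $\omega_c$. For each cell let

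$$E_c=\int_c\mathbb 1[\hat f\ne f_0]\,dP,\qquad e_c=\int_c\ell(q(x),f_0(x))\,dP .$$

Put $\beta=\eta s/8$. There are three kinds of cells.

First, if $\alpha=1/2$ on $c$, then $\hat f=a$ there, and $E_c-e_c\le\int_c\theta\,dP=2\int_c\alpha\theta\,dP$.

Second, suppose that $\alpha<1/2$ on $c$ and $\beta P(c)>1$. Then $sP(c)>8/\eta>8(1+S(c))$, so $c$ is bad. Its term in $B$ is $P(c)$, which is at least $E_c-e_c$.

On the remaining cells, the variables $E_c$ are independent, have means $e_c$, and satisfy $\beta|E_c-e_c|\le1$. With probability at least $1-e^{-L}$, the sum over these cells therefore satisfies

$$\sum_c(E_c-e_c)\le\frac L\beta+\sum_c\beta\operatorname{Var}E_c .$$

Here $L/\beta\le8\eta$. Comparing $E_c$ with the constant $\int_c\mathbb 1[a\ne f_0]\,dP$ shows that

$$\operatorname{Var}E_c\le\mathbb E\Big(\int_c\mathbb 1[\hat f\ne a]\,dP\Big)^2\le P(c)\int_c\theta\,dP .$$

If $c$ is not bad, then $\beta P(c)\le\eta(1+S(c))=\alpha$, so $\beta\operatorname{Var}E_c\le\int_c\alpha\theta\,dP$. If $c$ is bad, then $\beta\operatorname{Var}E_c\le\beta P(c)^2$, which is at most its term in $B$.

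Adding the three contributions, and using (7) and Lemma 4, we get

$$\epsilon(\hat f)\le\epsilon(q)+2\int\alpha\theta\,dP+B+8\eta\le\hat r+(98+C_1)\eta .$$

The total failure probability is at most $11e^{-L}=\delta$. Finally, $L\le4\ln(2/\delta)$. □

## 4 Properties of the Bound

We now show that neither the use of classifiers outside $F_0$ nor the cube root can be avoided. Both (1) and Theorem 2 hold for every fixed labeled sample. In the examples below, that sample is empty or concentrated on a point where all classifiers agree, so $F_0=F$.

### 4.1 Leaving the Version Space

Let $P$ be uniform on $[0,2)$. Let $F$ consist of the indicator of $[1,2)$ and the indicators of the sets $[0,1)\setminus A$ with $A$ finite. Some member of $F$ vanishes on the whole unlabeled sample, and two members are complementary. Hence $\hat r_0\to1/2$, and Theorem 2 guarantees error $1/2+o(1)$.

On the other hand, every member of $F$ has error $1$ against one of the targets $\mathbb 1_{[0,1)}$ and $\mathbb 1_{[1,2)}$. For one of these targets, a learner confined to $F$ therefore has error $1$ with probability at least $1/2$. In particular, Theorem 2 cannot be obtained by a sharper analysis of the empirical center.

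### 4.2 Optimality of the Penalty

The cube root comes from a parity obstruction. An odd number of equally heavy atoms cannot be divided into two sets of equal mass. Their sample counts, however, can be divided almost evenly once there are enough atoms for the sampling fluctuations to outweigh one of them. The empirical radius then promises more than any deterministic classifier can deliver.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $0<\delta\le1/16$, $D=\lfloor\log_2(1/\delta)\rfloor-3$, $m\ge C_0D$, and*

$$48\sqrt{D/m}\le\tau\le\tfrac16(D/m)^{1/3}.$$

*There are a finite binary class $F$ and a distribution $P$ such that every learner returning a deterministic classifier, even one that knows $P$ and tosses coins, has a target $f_0\in F$ for which its output $f$ satisfies*

$$\mathbb P\big(\epsilon(f)\ge\hat r_0+\tau/4\ \text{ and }\ R_m\le28\tau\big)>\delta .$$

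*Proof.* Put $N=\tau m/D\ge48\sqrt{m/D}$. We take $C_0$ large enough that the range of $\tau$ is nonempty and $N\ge160^4$. Let $k=\lceil\sqrt{2N}\rceil$ and $K=2k+1\le6\sqrt N$.

The domain contains $D$ groups of $K$ points, each point having mass $N/m$. Their total mass is

$$\lambda=DKN/m\le6\tau^{3/2}\sqrt{m/D}<1/2.$$

There are also two points $z_1,z_2$ of mass $1/4$ each, and a point $z_0$ carrying the remaining mass. All members of $F$ vanish at $z_0$, and they are of two types.

- The *extreme* classifiers are constant on each group and constant on $\{z_1,z_2\}$. There are $2^{D+1}$ of them.
- The *central* classifiers take the values $(0,1)$ on $(z_1,z_2)$ and are arbitrary on the groups.

*The true error.* Any deterministic classifier gives the same label to at least $k+1$ points of each group. Against some extreme target, its error is therefore at least

$$\frac14+\frac{D(k+1)N}m=\frac14+\frac\lambda2+\frac\tau2. \tag{8}$$

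*The empirical radius.* In a given group, set one point aside and call its sample count $N_0$. Pair the other points, and let $d_1,\dots,d_k$ be the absolute differences between the counts within the pairs. Give the two points of each pair opposite labels, orienting the pairs one at a time against the current imbalance. By induction, the final absolute difference $I$ between the counts of the two labels satisfies

$$I\le\max\Big\{N_0-\sum_id_i,\ \max_id_i\Big\}\le\Big(N_0-\sum_id_i\Big)^++\Big(\sum_id_i^2\Big)^{1/2}.$$

Each $d_i$ is the absolute value of a sum of $m$ independent symmetric variables with values in $\{0,\pm1\}$. Thus $\mathbb Ed_i^2=2N$ and $\mathbb Ed_i^4\le2N+12N^2\le16N^2$. Hölder's inequality gives

$$\mathbb Ed_i\ge\frac{(\mathbb Ed_i^2)^{3/2}}{(\mathbb Ed_i^4)^{1/2}}\ge\sqrt{N/2},$$

so $N_0-\sum_id_i$ has nonpositive mean. Deleting one example changes this variable by at most $1$, and only if the example lies in the group. By the Efron–Stein inequality [15], its variance is at most $KN$. Consequently $\mathbb EI\le2\sqrt{KN}\le5N^{3/4}$.

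Label all the groups in this way, with imbalances $I_1,\dots,I_D$, to obtain a central classifier. Let $n_1,n_2$ be the sample counts of $z_1,z_2$, and let $T$ be the total count of the groups. This classifier differs from any central classifier on at most $T$ examples. It differs from any extreme classifier on at most $\max\{n_1,n_2\}+(T+\sum_jI_j)/2$ examples. Since $\lambda<1/2$,

$$m\hat r_0\le\frac m4+\frac{m\lambda}2+\Gamma,\qquad\Gamma=\Big|n_1-\frac m4\Big|+\Big|n_2-\frac m4\Big|+|T-m\lambda|+\sum_jI_j .$$

We have $\mathbb E\Gamma\le\frac32\sqrt m+5DN^{3/4}\le\tau m/16$. With probability at least $3/4$, therefore,

$$\hat r_0\le\frac14+\frac\lambda2+\frac\tau4. \tag{9}$$

*The penalty.* Grouping the signs by point gives $R_m\le\frac1m\sum_x|\sum_{j:X_j=x}\sigma_j|$. Hence

$$\mathbb ER_m\le\sum_x\sqrt{P(\{x\})/m}\le\frac3{\sqrt m}+\frac{DK\sqrt N}m\le7\tau .$$

It follows that (9) and $R_m\le28\tau$ hold together with probability at least $1/2$.

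The joint law of the unlabeled sample, the signs and the learner's output is the same for all targets. Every output has error at least (8) against one of the $2^{D+1}$ extreme targets. For some fixed target, this happens together with (9) and $R_m\le28\tau$ with probability at least $2^{-D-2}>\delta$. □

The largest admissible $\tau$ shows that Theorem 2 has the optimal dependence on both $m$ and $\delta$. The other values show that Corollary 1 is sharp as a function of $R_m$. Indeed, suppose some learner always satisfies a bound $\hat r_0+\Phi(R_m,m,\delta)$ with confidence $1-\delta$, where $\Phi$ is nondecreasing in its first argument. Then $\Phi(28\tau,m,\delta)\ge\tau/4$ throughout the range of Theorem 3. For $m$ and $\delta$ as in that theorem, and absolute constants $c,C'>0$, this gives

$$\Phi(t,m,\delta)\ge c\min\Big\{t,\Big(\frac{\ln(1/\delta)}m\Big)^{1/3}\Big\}\qquad\text{whenever }t\ge C'\sqrt{\frac{\ln(1/\delta)}m}.$$

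Corollary 1 attains this up to a constant factor.

## 5 Future Work

Theorem 2 is a statistical result. Its constant is large, and the convex program of Lemma 2 has exponential size. It would be useful to identify classes for which the correction can be computed efficiently.

Two questions about rates remain. The proof of Theorem 3 relies on the classifier being deterministic, and we do not know whether randomized classifiers admit a class-independent penalty of order $m^{-1/2}$. Also, Theorem 1 permits a smaller penalty when the radius is small, whereas the penalty in Theorem 2 ignores the radius. We leave open whether a deterministic classifier can achieve a penalty of order $\hat r^{2/3}(\ln(2/\delta)/m)^{1/3}+\ln(2/\delta)/m$.

## References

1. Kääriäinen, M.: Generalization error bounds using unlabeled data. In: Proceedings of COLT (2005) 127–142
2. Mey, A., Loog, M.: Improvability through semi-supervised learning: A survey of theoretical results. arXiv:1908.09574 (2019)
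3. Darnstädt, M., Simon, H.U., Szörényi, B.: Unlabeled data does provably help. In: Proceedings of STACS (2013)
4. Golovnev, A., Pál, D., Szörényi, B.: The information-theoretic value of unlabeled data in semi-supervised learning. In: Proceedings of ICML (2019)
5. Balsubramani, A., Freund, Y.: Optimally combining classifiers using unlabeled data. In: Proceedings of COLT (2015)
6. Bazinet, M., Zantedeschi, V., Germain, P.: Bound to disagree: Generalization bounds via certifiable surrogates. arXiv:2602.23128 (2026)
7. Dughmi, S., Pour, A.F.: Relatively smart II: Tractable or semi-supervised instance-optimal learning. arXiv:2609.10886 (2026)
8. Haussler, D., Littlestone, N., Warmuth, M.K.: Predicting {0,1}-functions on randomly drawn points. *Information and Computation* **115** (1994) 248–292
9. Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., Zhivotovskiy, N.: Optimal PAC bounds without uniform convergence. In: Proceedings of FOCS (2023). arXiv:2304.09167
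10. Mathiasen, M.E., Qian, J., Zhivotovskiy, N.: An optimal agnostic PAC algorithm. arXiv:2608.06363 (2026)
11. Larsen, K.G., Montasser, O., Zhivotovskiy, N.: Derandomizing multi-distribution learning. arXiv:2409.17567 (2024)
12. Noarov, G., Roth, A.: Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557 (2026)
13. Maurer, A.: A vector-contraction inequality for Rademacher complexities. In: Proceedings of ALT (2016)
14. Brémaud, P.: *Point Processes and Queues: Martingale Dynamics*. Springer, New York (1981)
15. Boucheron, S., Lugosi, G., Massart, P.: *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press (2013)
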